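# A COMPLEXITY DICHOTOMY FOR FAR-FIELD MULTI-GROUP MULTICAST BEAMFORMING: UNIFORM LINEAR ARRAYS VERSUS ALL OTHER RATIONAL GEOMETRIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Beamforming to co-channel multicast groups under signal to interference plus noise ratio (SINR) constraints is NP-hard for unrestricted channels, yet it is a semidefinite program for a uniform linear array (ULA) with far-field line-of-sight receivers. We prove a converse. Given any $N\ge3$ rational antenna positions in space that do not form a ULA, we reduce PARTITION with $N-1$ numbers, in polynomial time, to a two-group feasibility problem on that very array, with $5N-1$ far-field receivers in any prescribed sector. The problem is therefore NP-hard on every efficiently constructible, growing family of such arrays, including ULAs with one interior element missing. For a general analytic array response with $N\ge4$ linearly independent entries, we show that semidefinite relaxation always decides feasibility if and only if the response is Vandermonde up to a fixed linear map and scalar gains. We also show that adjoining any one rational non-Vandermonde channel vector to the Vandermonde vectors brings back NP-hardness. All hardness results are in the weak sense: they use closely spaced receivers and exponentially small SINR margins.

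## 1. INTRODUCTION

Let a transmitter with $N$ antennas serve $M$ single-antenna receivers, divided into disjoint groups $\mathcal G_1,\dots,\mathcal G_G$. Receiver $i$ has channel vector $\mathbf h_i\in\mathbb C^N$, noise variance $\sigma_i^2>0$ and SINR target $c_i>0$. The groups are sent uncorrelated unit-power streams through weight vectors $\mathbf w_1,\dots,\mathbf w_G$. The design of least power solves

$\mathcal P$:
$$\min_{\mathbf w_1,\dots,\mathbf w_G\in\mathbb C^N}\ \sum_{k=1}^G\|\mathbf w_k\|^2\qquad\text{s.t.}\quad \frac{|\mathbf w_k^H\mathbf h_i|^2}{\sum_{l\ne k}|\mathbf w_l^H\mathbf h_i|^2+\sigma_i^2}\ge c_i,\quad i\in\mathcal G_k,\ 1\le k\le G.$$

Its semidefinite relaxation $\mathcal R$ replaces each $\mathbf w_k\mathbf w_k^H$ by a matrix $\mathbf X_k\succeq\mathbf 0$.

For unrestricted channels, $\mathcal P$ is NP-hard [11, 14]. Karipidis, Sidiropoulos and Luo [9, 10] showed that it is convex when all channels are Vandermonde vectors
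$$\mathbf v(\theta)=[1\ \ e^{j\theta}\ \cdots\ e^{j(N-1)\theta}]^T,\qquad\theta\in\mathbb R,$$
as they are in the far field of a ULA. The reason is the Fejér–Riesz theorem: every nonnegative trigonometric polynomial of degree less than $N$ equals $|\mathbf w^H\mathbf v(\theta)|^2$ for some $\mathbf w$. This was extended to Toeplitz quadratic programs in [12], while the relaxation was observed to lose tightness under per-antenna constraints in [3].

These results leave open which other arrays are tractable. The reductions in [11, 14] choose the channel vectors freely, whereas a given array offers only a curve or a surface of them. We show that every other rational geometry supports a reduction from PARTITION of linear size, already with two groups (Claim 1). We then treat general analytic responses (Claim 2), and Vandermonde channels with one exceptional vector (Claim 3).

The closest techniques come from phase retrieval. It is classical that a polynomial keeps its modulus on a line or circle when its zeros are reflected; see [2]. Huang and Xu [7] used these reflections to encode product partition in Fourier phase retrieval with a known first entry, and we also use them as binary variables. For *real* signals, hardness is known for every efficiently computable family of rational full-spark ensembles with one more vector than the dimension [4]; see [13] for polynomial interpolation. There the unknown phases are signs from the outset. Here they are continuous, and the proof has to detect the Vandermonde exception. Lemma 3 below is related to linear analogues of Vosper's theorem [1], which derive bases in geometric progression from small product spaces.

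## 2. NP-HARDNESS IN THE FAR-FIELD NON-ULA CASE

Let the antennas have distinct positions $\mathbf p_1,\dots,\mathbf p_N$, measured in wavelengths. The far-field channel in the unit direction $\mathbf d\in\mathbb R^3$ has entries $\exp(2\pi j\,\mathbf p_a^T\mathbf d)$. The array is a ULA if its positions form an arithmetic progression. A *sector* is the set of directions within a rational distance $R\in(0,1]$ of a rational unit vector.

Throughout, $n:=N-1\ge2$. A list of nonnegative integers $y_1,\dots,y_n$ *has a partition* if $\sum_l\epsilon_ly_l=0$ for some signs $\epsilon_l=\pm1$. Deciding this is the NP-complete problem PARTITION [5]. Shorter lists can be padded with zeros.

**Claim 1** *There is a polynomial-time algorithm whose input is a set of $N\ge3$ positions in $\mathbb Q^3$ that is not a ULA, a sector, and a list $y_1,\dots,y_{N-1}$. Its output is an instance of $\mathcal P$ on this array, together with rational numbers $\eta\in(0,1)$ and $\bar P$. The instance has $G=2$, unit noise, rational targets, and $5N-1$ receivers in distinct rational directions of the sector. Moreover:*

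*(a) If the list has a partition, the targets $(1+\eta/2)c_i$ can be met with power at most $\bar P$.*

*(b) If it has none, the targets $(1-\eta)c_i$ cannot be met with any power.*

**Proof:** We use four Lemmas. The first two build the reduction from an object that we call a witness. The third shows that witnesses exist, and the fourth lets us find one efficiently.

**Witnesses.** A *beam* is a linear functional $q(\mathbf h)=\mathbf w^H\mathbf h$, with norm $\|q\|=\|\mathbf w\|$. Let $\mathbf h(t)$ be an analytic arc in $\mathbb C^N$, defined for real $t$ near $0$. Call it *regular* if $\mathbf h(0),\mathbf h'(0),\dots,\mathbf h^{(n)}(0)$ are linearly independent. For a regular arc, the Taylor coefficients of $q(\mathbf h(t))$ of orders $0,\dots,n$ can be prescribed freely, and they determine $q$. Hence there are unique beams $\psi_0,\dots,\psi_n$ with
$$\psi_0(\mathbf h(t))=t^n+O(t^{n+1}),\qquad \psi_i(\mathbf h(t))=t^{-i}\psi_0(\mathbf h(t))+O(t^{n+1}),\tag{1}$$
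and they form a basis. The ratios $u_i(t):=\psi_i(\mathbf h(t))/\psi_0(\mathbf h(t))$ satisfy
$$u_i(t)=t^{-i}+O(t),\qquad u_1(t)=t^{-1}+\alpha t+O(t^2),$$
which defines $\alpha\in\mathbb C$. For a vector $\mathbf g$ with $\psi_0(\mathbf g)\ne0$, put $g_i:=\psi_i(\mathbf g)/\psi_0(\mathbf g)$ and
$$A:=\operatorname{Im}g_1,\qquad B:=|g_1|^2-\operatorname{Re}g_2-2\operatorname{Re}\alpha.\tag{2}$$
The regular arc and $\mathbf g$ form a *witness* if $(A,B)\ne(0,0)$.

An integer $\Gamma\ge2$ is a *bound* for the witness if the arc is defined for $|t|\le1/\Gamma$ and, for all $i$ and $0<|t|\le1/\Gamma$:

- $\|\psi_i\|$, $|\alpha|$, $|g_i|$, $1/|\psi_0(\mathbf g)|$ and $|t|^n/|\psi_0(\mathbf h(t))|$ are at most $\Gamma$;
- $|u_i(t)-t^{-i}|\le\Gamma|t|$ and $|u_1(t)-t^{-1}-\alpha t|\le\Gamma t^2$;
- either $|A|\ge1/\Gamma$, or $A=0$ and $|B|\ge1/\Gamma$.

Every witness has a bound.

**The construction.** Fix a witness with bound $\Gamma$, and set
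$$K:=\Big(N\Gamma\big(1+\textstyle\sum_ly_l\big)\Big)^N,\qquad\delta:=K^{-2C_0N},\qquad\eta:=\delta^{5/2},\qquad\rho:=\delta^{1/(2n)}.$$
We write $O_K(\xi)$ for a quantity of modulus at most $K^C\xi$, where $C$ is an absolute constant independent of $C_0$. For polynomials this is meant coefficientwise. Only finitely many such constants occur, and $C_0$ is an integer large compared with all of them. Note that $\rho\le K^{-C_0}$, $\delta^3\le\rho\eta$ and $\eta\le\rho\delta^2$.

We use the node sets
$$\mathcal X:=\{2,4,\dots,4n\}\cup\{-2n(2n+1)\},\qquad\mathcal Z:=\{1,3,\dots,2n-3\}\cup\{-(n-1)^2\}.$$
They are disjoint, consist of $2n+1$ and $n$ nonzero integers, and each sums to zero. By Lagrange interpolation, a polynomial of degree less than $m$ that is bounded by $\xi$ at $m$ of these nodes is $O_K(\xi)$.

Identify $b\in\mathbb C^N$ with the polynomial $b(x)=\sum_{i=0}^nb_ix^{n-i}$. Every beam is uniquely of the form $q_b:=\sum_i\delta^ib_i\psi_i$. For $x\in\mathcal X\cup\mathcal Z$, and for one more label $*$, define channels and normalizing factors by
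$$\mathbf h_x:=\mathbf h(\delta x),\quad\lambda_x:=\psi_0(\mathbf h(\delta x))/x^n,\qquad\mathbf h_*:=\mathbf g,\quad\lambda_*:=\psi_0(\mathbf g).$$
Then $|\lambda_k|\ge\delta^n/\Gamma$ for every label $k$. The normalized responses $e_k(b):=q_b(\mathbf h_k)/\lambda_k$ satisfy
$$e_x(b)=x^n\sum_i\delta^ib_iu_i(\delta x)=b(x)+\delta^2\alpha b_1x^{n+1}+O_K(\delta^3\|b\|),\tag{3}$$
$$e_*(b)=b_0+\delta g_1b_1+\delta^2g_2b_2+O_K(\delta^3\|b\|).\tag{4}$$
These estimates remain valid if each channel is moved by at most $\delta^{n+3}$, with $\lambda_k$ unchanged. By (3) and interpolation, $\|b\|\le O_K(\max_{\mathcal X}|e_x(b)|)+O_K(\delta^2\|b\|)$. Hence
$$\|b\|=O_K\big(\max_{x\in\mathcal X}|e_x(b)|\big).\tag{5}$$

Let $\gamma$ be a rational number within $\delta$ of $\operatorname{Re}g_2$, and put
$$Y:=\sum_ly_l^2,\qquad Q(x):=\prod_l(x^2+y_l^2),\qquad T_x:=Q(x)\ge1,\qquad T_*:=1+\delta^2Y\gamma.$$

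**Lemma 1** *If the list has a partition, some $b=O_K(1)$ satisfies $|e_k(b)|^2=T_k+O_K(\delta^3)$ for all labels $k$. Conversely, if some $b$ satisfies $|e_k(b)|^2=T_k+O_K(\eta)$ for all $k\in\mathcal X\cup\{*\}$, the list has a partition.*

**Proof:** *Forward:* For signs $\epsilon_l$, write $S:=\sum_l\epsilon_ly_l$. Then
$$\prod_l(x-j\epsilon_ly_l)=x^n-jSx^{n-1}+\tfrac12(Y-S^2)x^{n-2}+\cdots,\tag{6}$$
and this polynomial has squared modulus $Q(x)$ for real $x$. If $S=0$, take it as $b$ and apply (3) and (4).

*Converse:* By (5), $b=O_K(1)$. Let $\bar b$ be the polynomial with conjugated coefficients. By (3), the polynomial
$$F(x):=b(x)\bar b(x)+\delta^2x^{n+1}\big(\alpha b_1\bar b(x)+\bar\alpha\bar b_1b(x)\big)-Q(x)$$
is $O_K(\eta)$ at the nodes of $\mathcal X$. Its degree is at most $2n+1$, and its coefficient $\mu$ of $x^{2n+1}$ is $O_K(\delta^2)$. Let $\omega$ be the monic polynomial with simple zeros at $\mathcal X$. Interpolation gives $F-\mu\omega=O_K(\eta)$. In particular,
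$$b\bar b-Q=O_K(\delta^2).\tag{7}$$
Since $\mathcal X$ sums to zero, $\omega$ has no term in $x^{2n}$. That coefficient of $F-\mu\omega$ therefore gives the sharper relation
$$|b_0|^2+2\delta^2|b_1|^2\operatorname{Re}\alpha=1+O_K(\eta).\tag{8}$$
Multiply $b$ by a unit constant so that $b_0>0$. The coefficients of $x^{2n}$ and $x^{2n-1}$ in (7) show that
$$b_0=1+O_K(\delta^2),\qquad b_1=-js+O_K(\delta^2)\quad\text{for some real }s.\tag{9}$$

Next we locate the zeros of $b$. The discs of radius $\rho$ about the distinct zeros of $Q$ are disjoint, and $|Q|\ge\rho^{2n}=\delta$ on their boundaries. By (7) and Rouché's theorem, $b\bar b$ and $Q$ have equally many zeros in each disc.

Suppose that the value $y$ occurs $m$ times in the list. The union of the discs about $\pm jy$ contains $2m$ zeros of $b\bar b$ and is invariant under conjugation, so it contains exactly $m$ zeros of $b$. Hence there are signs $\epsilon_l$ such that the zeros of $b$, suitably numbered, lie within $\rho$ of $j\epsilon_ly_l$. Comparing with (6),
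$$s=S+O_K(\rho),\qquad b_2=\tfrac12(Y-S^2)+O_K(\rho).\tag{10}$$

Finally, (4) gives
$$|e_*(b)|^2=b_0^2+2\delta b_0\operatorname{Re}(g_1b_1)+\delta^2\big(|g_1|^2|b_1|^2+2b_0\operatorname{Re}(g_2b_2)\big)+O_K(\delta^3).$$
Substituting (8)–(10) and using (2), we obtain
$$|e_*(b)|^2=T_*+2\delta As+\delta^2BS^2+O_K(\delta^2\rho).$$
Therefore $2As+\delta BS^2=O_K(\delta\rho)$. If $|A|\ge1/\Gamma$, then $s=O_K(\delta)$, so $S=O_K(\rho)$. If $A=0$ and $|B|\ge1/\Gamma$, then $S^2=O_K(\rho)$. In both cases the integer $S$ is zero. □

Lemma 1 needs both upper and lower bounds on a beam pattern. A second group supplies them, once its own beam has been fixed by $n$ near-nulls. Let
$$r(x):=\prod_{z\in\mathcal Z}(x-z),\qquad U_x:=r(x)^2\ge1\quad(x\in\mathcal X),\qquad U_*:=1+2\delta^2r_2\gamma.$$
Note that $r_0=1$ and $r_1=0$. Define the following instance, with unit noise and $2(2n+2)+n=5N-1$ receivers.

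$\mathcal I$:

| One receiver for each | Group | Channel | SINR target |
|---|---|---|---|
| $k\in\mathcal X\cup\{*\}$ | 1 | $\mathbf h_k$ | $(1-\eta)T_k/U_k$ |
| $k\in\mathcal X\cup\{*\}$ | 2 | $\mathbf h_k$ | $(1-\eta)U_k/T_k$ |
| $z\in\mathcal Z$ | 1 | $\mathbf h_z$ | $\eta^{-2}$ |

**Lemma 2** *Instance $\mathcal I$ has properties (a) and (b) of Claim 1, with $\bar P=\delta^{-2n-7}$. This remains true if each receiver's channel is moved independently by at most $\delta^{n+3}$.*

**Proof:** We use only the lower bound on $|\lambda_k|$ and the estimates (3)–(5), which hold for each receiver after such a move. In particular, the responses of two receivers with the same label differ by $O_K(\delta^3\|b\|)$.

*Forward:* Since $r_1=0$, we have $|e_k(r)|^2=U_k+O_K(\delta^3)$ for $k\in\mathcal X\cup\{*\}$, and $e_z(r)=O_K(\delta^3)$ for $z\in\mathcal Z$. Take $b$ from Lemma 1, and use the beams $\delta^{-n-3}q_b$ and $\delta^{-n-3}q_r$. Their total power is at most $\bar P$.

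Dividing all received powers at label $k$ by $\delta^{-2n-6}|\lambda_k|^2$ turns the noise into $O_K(\delta^6)$. The SINRs in the first two rows are thus $(T_k/U_k)^{\pm1}(1+O_K(\delta^3))$. In the third row the signal power is at least $1/2$, and the interference plus noise is $O_K(\delta^6)$. Since $\delta^3\le\rho\eta$, every SINR is at least $1+\eta/2$ times its target.

*Converse:* Suppose that the beams $q_b$ and $q_f$ meet the targets multiplied by $1-\eta$. Then $f\neq0$. Dropping the noise leaves homogeneous inequalities, so we may scale the pair to have $\|f\|=1$. The second row and (5) give $b=O_K(1)$. The third row then gives $e_z(f)=O_K(\eta)$ on $\mathcal Z$.

By (3), $f(z)=O_K(\delta^2)$ on $\mathcal Z$. The polynomial $f-f_0r$ has degree less than $n$, so it is $O_K(\delta^2)$. In particular $f_1=O_K(\delta^2)$. A second use of (3) now gives $f(z)=O_K(\eta)$ on $\mathcal Z$, whence
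$$f=f_0r+O_K(\eta).$$
As $\|f\|=1$, we have $1/f_0=O_K(1)$. After dividing both $b$ and $f$ by $f_0$, we get $|e_k(f)|^2=U_k+O_K(\eta)$ for $k\in\mathcal X\cup\{*\}$. The first two rows then force $|e_k(b)|^2=T_k+O_K(\eta)$, and Lemma 1 yields a partition. □

The next lemma is where the Vandermonde structure is singled out.

**Lemma 3** *Let $\mathbf h$ be analytic on an open interval $I$, with linearly independent entries. Suppose that there are no $\tau,s\in I$ for which the arc $t\mapsto\mathbf h(\tau+t)$ and the vector $\mathbf h(s)$ form a witness. Then, on some subinterval, the entries of $\mathbf h$ span the same space as $\psi,\psi u,\dots,\psi u^n$, for a complex function $\psi$ and a real function $u$.*

**Proof:** Let $V$ be the span of the entries. The Wronskian of independent analytic functions is not identically zero, so we may shrink $I$ until the arc at every $\tau$ is regular. The beams $\psi_i^\tau$ of (1) and the number $\alpha$ then depend analytically on $\tau$. Define
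$$\psi(\tau,s):=\psi_0^\tau(\mathbf h(s)),\qquad u(\tau,s):=\frac{\psi_1^\tau(\mathbf h(s))}{\psi(\tau,s)},\qquad u_2(\tau,s):=\frac{\psi_2^\tau(\mathbf h(s))}{\psi(\tau,s)}.$$
Write $t=s-\tau$. After shrinking $I$ again, $\psi/t^n$ is analytic and nonzero on $I^2$. Moreover, $u-t^{-1}$ and $u_2-t^{-2}$ are $t$ times analytic functions of $(\tau,s)$.

We use two facts. First, $V$ is finite-dimensional, so the $\tau$-derivative of a smooth family of elements of $V$ lies in $V$. Second, by regularity, an element of $V$ is determined by the terms of order at most zero in the Laurent expansion of its quotient by $\psi$ at $s=\tau$.

The quotient $\partial_\tau\psi/\psi$ has the expansion $-n/t+\kappa(\tau)+O(t)$. Hence
$$\partial_\tau\psi=(-nu+\kappa)\psi.\tag{11}$$
It follows that $\psi\,(\partial_\tau u-nu^2)=\partial_\tau(\psi u)-\kappa\psi u$ lies in $V$. Since $\partial_\tau u=t^{-2}-\alpha+O(t)$ and $u^2=t^{-2}+2\alpha+O(t)$, we conclude that
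$$\partial_\tau u-nu^2=(1-n)u_2-(2n+1)\alpha.\tag{12}$$

By hypothesis, $A=B=0$ whenever $s\neq\tau$. The condition $A=0$ says that $u$ is real. Then $\alpha$ and $\partial_\tau u$ are real, and so is $u_2$, by (12) and $n\ge2$. The condition $B=0$ now reads $u_2=u^2-2\alpha$, and (12) becomes the Riccati equation
$$\partial_\tau u=u^2-3\alpha.$$
Together with (11), this gives
$$\partial_\tau(\psi u^k)=(k-n)\psi u^{k+1}+\kappa\psi u^k-3k\alpha\psi u^{k-1}.$$
Starting from $\psi,\psi u\in V$, induction shows that $\psi u^k\in V$ for all $k\le n$ and all $\tau$. For fixed $\tau$, these $N$ functions vanish to different orders at $s=\tau$, so they form a basis of $V$. Any subinterval that avoids $\tau$ has the stated property. □

**Lemma 4** *Let $\phi_1,\dots,\phi_m$ be distinct real linear combinations of $\cos t$ and $\sin t$. No nontrivial linear combination of $e^{j\phi_1},\dots,e^{j\phi_m}$ vanishes to order $m^2$ or more at any point.*

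**Proof:** Write $\phi_i=\operatorname{Re}(\zeta_ie^{jt})$ with distinct $\zeta_i\in\mathbb C$. The $k$th derivative of $e^{j\phi_i}$ is $e^{j\phi_i}$ times a trigonometric polynomial of degree at most $k$, in which $e^{jkt}$ has coefficient $(-\zeta_i/2)^k$. The Wronskian is therefore a nonvanishing factor times a trigonometric polynomial of degree $m(m-1)/2$, whose top coefficient is a nonzero Vandermonde determinant. Its zeros have multiplicity at most $m^2-m$. A nontrivial combination vanishing to order at least $m^2$ would give it a zero of multiplicity at least $m^2-m+1$. □

**Finding a witness.** We now complete the proof of Claim 1. Below, "poly" means polynomial in the input length.

*Step 1: Count the differences.* Let $D:=\{\mathbf p_a-\mathbf p_{a'}\}$. We show that $|D|\ge2N$. Order the positions lexicographically. If $|D|\le 2N-1$, the only positive differences are the $n$ vectors $\mathbf p_a-\mathbf p_1$, $a\geq 2$. The $n-1$ differences $\mathbf p_a-\mathbf p_2$, $a\ge3$, are positive, increasing and smaller than $\mathbf p_N-\mathbf p_1$. Thus $\mathbf p_a-\mathbf p_2=\mathbf p_{a-1}-\mathbf p_1$ for all $a\ge3$, and the array would be a ULA.

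*Step 2: Choose a circle of directions.* By stereographic projection, generate $2N^4+1$ rational unit vectors within $R/2$ of the center of the sector. One of them, say $\mathbf n_3$, is not parallel to any nonzero difference of two elements of $D$. A Householder reflection completes it to a rational orthonormal basis $\mathbf n_1,\mathbf n_2,\mathbf n_3$. With $\nu:=R/(2\pi)$, the circle
$$\mathbf d(t):=\sqrt{1-\nu^2}\,\mathbf n_3+\nu(\mathbf n_1\cos t+\mathbf n_2\sin t)$$
lies within $3R/4$ of the center. Along it, the channel entries are constant phases times $e^{j\phi_{\mathbf p_a}(t)}$, where
$$\phi_{\mathbf p}(t):=R\,\mathbf p^T(\mathbf n_1\cos t+\mathbf n_2\sin t).$$
Constant phases can be absorbed in the beams, and affect neither witnesses nor their bounds.

By the choice of $\mathbf n_3$, the functions $\phi_{\mathbf p}$, $\mathbf p\in D$, are distinct. By Lemma 4, on every interval the channel entries are independent, and their products with their conjugates span a space of dimension $|D|\ge2N$. Under the conclusion of Lemma 3, these products would lie in the span of the $2N-1$ functions $|\psi|^2u^k$, $0\le k\le 2n$. Hence the circle carries a witness.

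*Step 3: Find a rational base point.* For a base point $\tau$, use the arc with entries
$$\tilde h_a(t):=\exp\big(j\phi_{\mathbf p_a}(\tau+t)-j\phi_{\mathbf p_a}(\tau)\big).$$
Its Taylor coefficients of order $k$ are polynomials of degree at most $k$ in $\cos\tau,\sin\tau$, over $\mathbb Q(j)$. Its Wronskian $\Delta(\tau)$ at $t=0$ is a nonzero trigonometric polynomial of degree at most $N^2$.

Put $\Psi_i(t):=\psi_i(\tilde{\mathbf h}(t))$, so that $\alpha$ is the coefficient of $t^{n+1}$ in $\Psi_1-\Psi_0/t$. Apply Cramer's rule to (1). The coefficients of the functionals $\Delta\psi_0$ and $\Delta^2\psi_i$, and the number $\Delta^2\alpha$, are then trigonometric polynomials in $\tau$ of degree $O(N^2)$.

For $\mathbf g=\tilde{\mathbf h}(t)$, the quantities $|\Psi_0|^2A$ and $|\Psi_0|^2B$ equal
$$F_A:=\operatorname{Im}(\Psi_1\bar\Psi_0),\qquad F_B:=|\Psi_1|^2-\operatorname{Re}(\Psi_2\bar\Psi_0)-2|\Psi_0|^2\operatorname{Re}\alpha.$$
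Both are linear combinations of the functions $\exp(j\phi_{\mathbf p}(\tau+t)-j\phi_{\mathbf p}(\tau))$, $\mathbf p\in D$. After multiplication by $|\Delta|^6$, their coefficients are trigonometric polynomials in $\tau$ of degree $O(N^2)$. By Step 2, not all of these vanish identically. So among the first $O(N^2)$ points
$$(\cos\tau,\sin\tau)=\Big(\frac{1-k^2}{1+k^2},\frac{2k}{1+k^2}\Big),\qquad k=1,2,\dots,$$
there is one at which $\Delta\ne0$ and $F_A$ or $F_B$ is a nontrivial combination.

By Lemma 4, such a combination is nontrivial exactly when one of its first $N^4$ Taylor coefficients is nonzero. At the points above, these coefficients are rational and can be computed exactly in polynomial time. We can therefore find $\tau$ and decide whether $F_A\equiv0$. Let $\Phi:=F_B$ if $F_A\equiv0$, and $\Phi:=F_A$ otherwise.

*Step 4: Bound the witness.* The functions $\Psi_i$ and $\Phi$ extend to entire functions, bounded by $2^{\rm poly}$ on the complex disc $|t|\le1/(1+\max_a\|\mathbf p_a\|)$. The first nonzero Taylor coefficient of $\Phi$ has order less than $N^4$ and modulus at least $2^{-\rm poly}$. Cauchy's estimates give a computable rational $t_0=2^{-\rm poly}$ such that, for $|t|\le t_0$, the quotients of $\Psi_0$ and $\Phi$ by their leading Taylor terms are within $1/2$ of $1$.

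Take $\mathbf g:=\tilde{\mathbf h}(t_0)$. Then $|\psi_0(\mathbf g)|\ge2^{-\rm poly}$. Moreover, either $|A|\ge2^{-\rm poly}$, or $A=0$ and $|B|\ge2^{-\rm poly}$. The functions $u_i(t)-t^{-i}$ are analytic and bounded by $2^{\rm poly}$ on $|t|\le t_0$, so Cauchy's estimates also give the remaining inequalities. We obtain a computable bound $\Gamma=2^{\rm poly}$.

*Step 5: Round the directions.* Now $\log(1/\delta)$ is polynomial, so $\gamma$, $\eta$, $\bar P$ and the targets of $\mathcal I$ can be computed in polynomial time. The receivers have directions $\mathbf d(\tau+\delta x)$ and $\mathbf d(\tau+t_0)$. The channel is Lipschitz in the direction, with constant $2\pi\sqrt N\max_a\|\mathbf p_a\|$. We can thus replace these directions by distinct rational unit vectors of the sector, of polynomial length, while moving each channel by at most $\delta^{n+3}$. Lemma 2 gives (a) and (b), and Claim 1 follows. □

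Call *gap feasibility* the problem of distinguishing the conclusion of (a) from that of (b), given $\eta$, $\bar P$ and a far-field instance with rational data and unit noise.

**Corollary 1** *On ULAs, gap feasibility is solvable in polynomial time. In contrast, consider any class of rational arrays in which a non-ULA member with more than $m$ elements can be produced in time polynomial in $m$. On this class:*

1. *Gap feasibility is NP-hard for $G=2$. Unless P = NP, no polynomial-time algorithm approximates $\mathcal P$ within any factor.*
2. *If the members produced have $O(m)$ elements, the exponential time hypothesis excludes running time $2^{o(N)}$ times a polynomial in the input length.*
3. *It is NP-hard to decide whether some power pattern $|\mathbf w^H\mathbf h|^2$ lies between given lower and upper masks in $2N$ given directions.*

**Proof:** For a ULA, maximize the smallest of the slacks
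$$\mathbf h_i^H\mathbf X_k\mathbf h_i-c_i\Big(\sum_{l\ne k}\mathbf h_i^H\mathbf X_l\mathbf h_i+1\Big),\qquad i\in\mathcal G_k,$$
over positive semidefinite matrices of total trace at most $\bar P$. In case (a), the maximum is at least $(\eta/2)\min_ic_i$. In case (b) it is negative, by the Fejér–Riesz theorem. The ellipsoid method [6] separates these cases in polynomial time.

Item 1 follows from Claim 1. For item 2, the exponential time hypothesis excludes time $2^{o(m)}$ times a polynomial for PARTITION with $m$ numbers [8]. For item 3, apply Lemma 1 with the masks $|\lambda_k|^2(T_k\pm\eta)$, rounded to relative accuracy $\delta^3$. □

The corollary covers, for example, nested and coprime arrays, rectangular and cubic grids, and ULAs with one interior element removed or slightly displaced, all with rational coordinates.

## 3. EXACT RELAXATION IN THE CASE OF A GENERAL ARRAY RESPONSE

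Irrational positions, element patterns, mutual coupling and near-field propagation lead to more general models. By a *response* we mean a real-analytic map $\mathbf h:\Theta\to\mathbb C^N$ with linearly independent entries, where $\Theta\subseteq\mathbb R^d$ is open and connected. It is *of Vandermonde type* if there is an invertible matrix $\mathbf L$ such that every vector in $\mathbf h(\Theta)$ is a scalar multiple of some $\mathbf L\mathbf v(\theta)$.

**Claim 2** *If a response is of Vandermonde type, an instance of $\mathcal P$ with channels in $\mathbf h(\Theta)$ is feasible exactly when $\mathcal R$ is. If it is not, and $N\ge3$, then $\mathbf h(\Theta)$ contains a witness, so Lemma 2 applies. If moreover $N\ge4$, some two-group instance with channels in $\mathbf h(\Theta)$ is infeasible although its relaxation is feasible.*

**Proof:** *Forward:* This is the argument of [9]. Given a feasible point of $\mathcal R$, factor
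$$\mathbf v(\theta)^H\mathbf L^H\mathbf X_k\mathbf L\mathbf v(\theta)=|\mathbf a_k^H\mathbf v(\theta)|^2.$$
The weights $\mathbf w_k=\mathbf L^{-H}\mathbf a_k$ reproduce all received powers.

*Converse:* Let $W$ be the real span of the matrices $\mathbf h\mathbf h^H$ over $\Theta$. By analyticity, the matrices from any open ball in $\Theta$ already span $W$. Choose finitely many points of such a ball that give a basis, and join them by a path in the ball. Along a sufficiently close polynomial approximation of this path, the matrices still span $W$. The entries of $\mathbf h$ are independent along it, since a weight vector annihilating the path lies in the kernel of every matrix in $W$.

Suppose that this path carries no witness. By Lemma 3, there is an invertible $\mathbf L_0$ with $\mathbf L_0^{-1}\mathbf h=\psi\,[1\ u\ \cdots\ u^n]^T$ on a subinterval, where $u$ is real. Hence $\mathbf L_0^{-1}\mathbf h\mathbf h^H\mathbf L_0^{-H}$ is Hankel there. By analyticity it is Hankel along the whole path. Since the path spans $W$, it is Hankel on all of $\Theta$.

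Let $\mathbf x=\mathbf L_0^{-1}\mathbf h$ at any point of $\Theta$. The Hermitian Hankel matrix $\mathbf x\mathbf x^H$ is real, so $\mathbf x$ is a multiple of a real vector whose entries satisfy $x_ix_{l+1}=x_{i+1}x_l$. Thus $\mathbf x$ is a multiple of $[\xi^n\ \ \xi^{n-1}\zeta\ \cdots\ \zeta^n]^T$ for some real $(\xi,\zeta)\ne(0,0)$. The substitution $(\xi,\zeta)\mapsto(\xi-j\zeta,\xi+j\zeta)$ acts on these vectors by a fixed invertible matrix and turns them into multiples of Vandermonde vectors. So a response without a witness is of Vandermonde type.

Finally, let $N\ge4$, and form $\mathcal I$ from a witness and the list $(1,1,1,0,\dots,0)$. This list has no partition, so $\mathcal I$ is infeasible. However, for real $x$,
$$Q(x)=|b'(x)|^2+|b''(x)|^2,\qquad b'(x):=x^{n-3}\big(x^3+\tfrac32x\big),\quad b''(x):=x^{n-3}\big(\tfrac{\sqrt3}2x+j\big).$$
Here $b'_0=1$, $b'_1=b''_0=b''_1=0$ and $b'_2=Y/2$. By (3) and (4),
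$$|e_k(b')|^2+|e_k(b'')|^2=T_k+O_K(\delta^3)$$
for all labels. Let $\mathbf X_1$ be the sum of the rank-one matrices of the beams $\delta^{-n-3}q_{b'}$ and $\delta^{-n-3}q_{b''}$, and let $\mathbf X_2$ be that of $\delta^{-n-3}q_r$. The forward computation in Lemma 2 shows that this pair is feasible for $\mathcal R$. □

For example, the Fresnel-zone response of a ULA has entries $e^{j(a\theta+a^2\beta)}$, $0\le a\le n$. Its image in projective space is two-dimensional, so it is not of Vandermonde type.

Claim 2 gives NP-hardness for any growing family of responses in which witnesses, with polynomial $\log\Gamma$, can be computed in polynomial time to the precision required by Lemma 2. We verify that condition only in the settings of Claims 1 and 3.

## 4. NP-HARDNESS IN THE CASE OF ONE NON-VANDERMONDE CHANNEL

We now keep the ULA and allow a single exceptional channel vector, such as that of a location reached by two paths.

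**Claim 3** *Let $N\ge3$, and let $\mathbf g\in\mathbb Q(j)^N$ be any vector that is not a multiple of a Vandermonde vector. From $\mathbf g$ and a list $y_1,\dots,y_{N-1}$, one can compute in polynomial time a two-group instance with properties (a) and (b) of Claim 1, in which two receivers have channel $\mathbf g$ and the other $5N-3$ have Vandermonde channels.*

**Proof:** Put $e^{j\theta(x)}=(1+jx)/(1-jx)$, and identify a beam $q$ with the polynomial $(1-jx)^nq(\mathbf v(\theta(x)))$. Every polynomial of degree at most $n$ arises exactly once. The map $q\mapsto q(\mathbf g)$ becomes a nonzero linear functional $\ell$ on these polynomials. It is determined by the nonzero polynomial
$$\chi(\tau):=\ell\big((x-\tau)^n\big).$$

For the arc $t\mapsto\mathbf v(\theta(\tau+t))$, the beam $\psi_i$ corresponds to $(1-j\tau)^n(x-\tau)^{n-i}$. Hence $u_i(t)=t^{-i}$, $\alpha=0$, and
$$g_1=-\frac{\chi'(\tau)}{n\chi(\tau)},\qquad g_2=\frac{\chi''(\tau)}{n(n-1)\chi(\tau)}.$$

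Suppose that $A=B=0$ for all real $\tau$ with $\chi(\tau)\ne0$. Then $\chi'/\chi$ is real, so $\chi$ is a constant times a real polynomial. The condition $B=0$ becomes $(n-1)\chi'^2=n\chi\chi''$, which says that $|\chi|^{1/n}$ is locally affine. So $\chi$ is a constant times the $n$th power of a real affine function.

It follows that $\ell$ is a multiple either of evaluation at a real point $x$, or of extraction of the coefficient of $x^n$. Then $\mathbf g$ is a multiple of $\mathbf v(\theta(x))$ or of $\mathbf v(\pi)$, contrary to the hypothesis.

Thus one of $|\chi|^2A$ and $|\chi|^2B$ is a nonzero polynomial in $\tau$ of degree at most $2n$. Since $\chi$ has at most $n$ zeros, one of $\tau=0,1,\dots,3n$ gives a witness. Its beams and the numbers $g_i,A,B$ lie over $\mathbb Q(j)$ and have polynomial length, so it has a computable bound $\Gamma=2^{\rm poly}$. Lemma 2 completes the proof. □

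## 5. CONCLUSIONS

The convexity found in [9] marks the exact boundary of worst-case tractability for far-field multi-group multicasting on rational geometries. ULAs admit a polynomial-time solution, while every efficiently constructible, growing family of other arrays is NP-hard with two groups. The Vandermonde class also cannot be enlarged by one rational channel vector. Among analytic responses with at least four independent entries, only those of Vandermonde type always have their feasibility decided by the semidefinite relaxation.

The reductions establish weak NP-hardness. They use exponentially small angular separations and margins, and SINR targets of exponential range. They do not exclude efficient algorithms that concede a fixed fraction of the SINR, and they do not cover a single group. A classification of geometries for either of those problems remains open.

## 6. REFERENCES

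[1] C. Bachoc, O. Serra, and G. Zémor, "An analogue of Vosper's theorem for extension fields," arXiv:1501.00602, 2015.

[2] R. Beinert and G. Plonka, "Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain," *Applied and Computational Harmonic Analysis*, vol. 45, no. 3, pp. 505–525, 2018.

[3] D. Christopoulos, S. Chatzinotas, and B. Ottersten, "Weighted fair multicast multigroup beamforming under per-antenna power constraints," *IEEE Trans. on Signal Processing*, vol. 62, no. 19, 2014.

[4] M. Fickus, D.G. Mixon, A.A. Nelson, and Y. Wang, "Phase retrieval from very few measurements," *Linear Algebra and its Applications*, vol. 449, 2014.

[5] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, 1979.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[7] M. Huang and Z. Xu, "No existence of linear algorithm for Fourier phase retrieval," arXiv:2209.05673, 2022.

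[8] K. Jansen, F. Land, and K. Land, "Bounding the running time of algorithms for scheduling and packing problems," *SIAM Journal on Discrete Mathematics*, vol. 30, no. 1, 2016.

[9] E. Karipidis, N.D. Sidiropoulos, and Z.-Q. Luo, "Convex transmit beamforming for downlink multicasting to multiple co-channel groups," in *Proc. IEEE ICASSP*, 2006.

[10] E. Karipidis, N.D. Sidiropoulos, and Z.-Q. Luo, "Far-field multicast beamforming for uniform linear antenna arrays," *IEEE Trans. on Signal Processing*, vol. 55, no. 10, 2007.

[11] E. Karipidis, N.D. Sidiropoulos, and Z.-Q. Luo, "Quality of service and max-min fair transmit beamforming to multiple cochannel multicast groups," *IEEE Trans. on Signal Processing*, vol. 56, no. 3, 2008.

[12] A. Konar and N.D. Sidiropoulos, "Hidden convexity in QCQP with Toeplitz-Hermitian quadratics," *IEEE Signal Processing Letters*, vol. 22, no. 10, 2015.

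[13] M.R. Przybyłek and P. Siedlecki, "Information-based complexity vs computational complexity in phaseless polynomial interpolation," arXiv:2603.21008, 2026.

[14] N.D. Sidiropoulos, T.N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. on Signal Processing*, vol. 54, no. 6, 2006.
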